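# How Many Vehicles Are Sufficient? Fleet Size Bounds for Myopic Routing in Multi-Period Last-Mile Ride-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to run a last-mile service is to route each arriving batch at once so as to minimize its passengers' total journey time. We ask how many vehicles this policy needs to keep waiting times bounded, relative to a dispatcher that uses shortest routes. We assume metric travel times, bounded i.i.d. batches, exact routing, irrevocable plans and no dropped requests. Let $Q$ be the vehicle capacity and $T$ the time between batches, and let all destinations lie between $L_0>0$ and $L$ from the hub. For fixed $T/L$ and $L/L_0$, we show that the worst-case ratio has order $Q^{1/(2J-1)}$, where $J=\lceil T/2L\rceil$, up to a factor of at most $\sqrt{\log Q}$. The exponent thus steps through $1,1/3,1/5,\dots$ as the period lengthens. The upper bound holds in every metric, and the lower bound holds on trees. We also show that as $T/L\to0$, the worst-case ratio tends to $Q$ even under the best policy for deferring requests by one period.

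## 1 Introduction

Shared vehicles are an attractive way to carry passengers from a train station to their homes. Passengers leave a train together and start from the same place, so a small fleet should be able to serve many of them. Whether it does depends on how the vehicles are dispatched.

Agussurja et al. (2018) divide dispatching into two levels. The upper level selects the requests to be served in the current period. The lower level extends the vehicles' plans so as to minimize the journey times of the selected passengers. Their baseline, *complete selection*, passes every request to the lower level on arrival. Their case study assumes a fleet large enough for waiting times to stay finite.

We ask how large such a fleet must be. The lower level places no value on a vehicle's return, so it will use an extra vehicle to save a passenger a few seconds. Adding vehicles therefore adds driving, and the driving may grow as fast as the fleet.

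Our benchmark is the *load* $\lambda$, the expected length of a shortest routing of one batch divided by $T$. Any fleet larger than $\lambda$ suffices for a dispatcher that uses shortest routes. In the model of Section 3, we make the following contributions:

- We determine the fleet that complete selection needs in the worst case. Fix $T/L$ and $L/L_0$, and let $J=\lceil T/2L\rceil$ be the number of longest round trips needed to fill a period. The policy is stable with $K$ vehicles whenever
$$K>C\,Q^{1/(2J-1)}(1+\ln Q)^{(J-1)/(2J-1)}\,\lambda ,$$
where $C$ depends only on the two fixed ratios (Corollary 1). There are tree instances with $\lambda<3\max\{1,L/T\}$ on which it is unstable for every $K\le Q^{1/(2J-1)}/(10J)-1$ (Corollary 3). A loss of the same order occurs at arbitrarily large loads (Proposition 7).

- We bound what the upper level can achieve. If $L<T\le2L$, dispatching every second period reduces the worst-case ratio from order $Q$ to $O((Q\log Q)^{1/3})$. However, under every stable selection policy, the largest detour in a period averages at most $T$ (Proposition 8). It follows that as $T/L\to0$, the worst-case ratio tends to $Q$ for the best selection policy as well (Corollary 4).

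- We show that the polynomial loss disappears if vehicles are withheld. Offering each batch to just one vehicle gives a ratio of $O(\log Q)$ for every $T$, with $L/L_0$ fixed (Corollary 2).

## 2 Literature Review

Our question connects work on the stability of fleets with work on the length of minimum-latency routes.

Bertsimas and van Ryzin (1993) analyze stability and waiting times in dynamic vehicle routing, and Wang and Odoni (2016) approximate the performance of last-mile systems with batch arrivals. Zech et al. (2022) study capacity-constrained ride-pooling mainly by simulation. Garces et al. (2023) give sufficient and necessary conditions on fleet size for instantaneous assignment with single-passenger taxis. Garces and Gil (2025) give an algorithm for sizing a multi-passenger fleet under a greedy policy. Allowing one vehicle trip per request, as in the single-passenger analysis, gives the sufficient fleet $Q\lambda$ in our setting. We show that this has the right order when $J=1$, and we improve it by a power of $Q$ for every $J\ge2$.

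Other ways in which a fleet can defeat itself are known, including bus bunching (Newell and Potts 1964) and long pickup trips in ride-hailing (Castillo et al. 2017). Our instances also exhibit bunching, but it is caused by the optimizer.

The lower-level problem is a multi-vehicle minimum-latency problem; see Post and Swamy (2015) for approximation algorithms. The closest static comparison is that of Campbell et al. (2008), who study how minimizing average arrival time conflicts with minimizing route length. For minimum sum set cover, Zhang and Cao (2026) prove that an optimal solution uses at most $\log_2 n$ times as many sets as a minimum cover, where $n$ is the number of elements. Our Proposition 3 is a routing analogue of their bound and uses the same geometric decay argument. It cannot establish stability for fixed $T/L$, because it multiplies the fleet size by a logarithm. Proposition 5 determines the coefficient of the fleet size together with the remaining term. We are not aware of an earlier bound of this form.

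We use several established tools: the radial bound of Haimovich and Rinnooy Kan (1985), tour splitting (Frederickson et al. 1978), regret as a measure of delay (Friggstad and Swamy 2014), and the analysis of greedy online Steiner trees (Imase and Waxman 1991).

## 3 Two-Level Planning Framework

Section 3.1 shows how myopic routing can fail, and Section 3.2 gives the model and the benchmark.

### 3.1 Motivating Example

Four passengers arrive every five minutes. Their destinations are three minutes from the hub and ten seconds from each other. A four-seat vehicle serves them in a round trip of six and a half minutes, so two vehicles can alternate and nobody waits.

Now give the lower level four vehicles. Sharing would delay some passenger, so it sends each passenger alone. The vehicles return together after six minutes, and the second batch has waited one minute. The lower level again sends four solo trips, and the third batch waits two minutes. The backlog grows without bound, although the fleet is twice as large as necessary.

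### 3.2 Formulation

**Demand.** Travel times form a metric $d$, and $|x|$ denotes the distance from the hub to $x$. We identify a passenger with his or her destination and assume $0<L_0\le|x|\le L$. Batches $B_0,B_1,\dots$ arrive at times $0,T,\dots$. They are i.i.d. and contain at most $M$ passengers; $M$ does not enter our fleet bounds.

**Lower Level.** There are $K$ vehicles of capacity $Q$. Vehicle $k$ is available at the hub at time $v_k$, measured from the start of the period. A *plan* gives each vehicle a sequence of trips, run back to back from $v_k$. Each trip leaves the hub with at most $Q$ passengers, drops them off and returns. Boarding and alighting take no time.

Let $c(x)$ be the drop-off time of $x$, and let $f_k$ be the time at which vehicle $k$ finishes, with $f_k=v_k$ if it is unused. The *work* of the plan is $\sum_k(f_k-v_k)$. A plan is *optimal* if it minimizes $\sum_xc(x)$. The lower level returns an optimal plan, and our results hold for any tie-breaking rule. This is the objective in the appendix of Agussurja et al. (2018). Our results do not concern the Savings heuristic that they use in computations.

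**Upper Level and Dynamics.** A selection policy must pass each request to the lower level in its arrival period or the next. Plans cannot be revised. Starting from $v^0=0$, the next state is $v_k^{t+1}=(f_k-T)^+$. The system is *stable* if $\sup_t\mathbf E[\max_kv_k^t]<\infty$, in which case expected journey times are bounded. The *spread* of a state is $\max_kv_k-\min_kv_k$.

**Benchmark.** Let $W(B)$ be the least total length of trips that serve $B$, and put
$$\lambda=\mathbf E[W(B_0)]/T,\qquad q=QL/L_0,\qquad \psi=1+\ln q .$$
A trip is at least twice as long as the average distance of its passengers from the hub. Hence
$$2\sum_{x\in B}|x|\le Q\,W(B),\qquad\text{and so}\qquad 2L|B|\le q\,W(B).\tag{1}$$
Also, $W(B)\ge2L_0$ for nonempty $B$.

The following proposition reduces stability to bounds on work. It applies to any lower level.

**Proposition 1** *(i) Suppose that the spread never exceeds a constant $b$, and that the work in period $t$ is at most $Z(B_t)$, where $Z$ is bounded and $\mathbf E[Z(B_0)]<KT$. Then the system is stable.*

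*(ii) In a stable system, $\limsup_N\frac1N\sum_{t<N}\mathbf E[\mathrm{work}_t]\le KT$. In particular, $K\ge\lambda/2$.*

**Proof.** Let $Y_t=\sum_kv^t_k$. If $\min_kv_k^t\ge T$, then $Y_{t+1}=Y_t+\mathrm{work}_t-KT$. Otherwise $Y_t\le K(T+b)$ and $Y_{t+1}\le Y_t+\mathrm{work}_t$. With $y=K(2T+b)$, both cases give
$$(Y_{t+1}-y)^+\le\big((Y_t-y)^++Z(B_t)-KT\big)^+ .$$
A random walk reflected at zero, with bounded i.i.d. steps of negative mean, has uniformly bounded expectation (Kiefer and Wolfowitz 1956). This proves (i).

For (ii), sum the inequalities $Y_{t+1}\ge Y_t+\mathrm{work}_t-KT$. The batch $B_t$ is served by the trips planned in periods $t$ and $t+1$, so $W(B_t)\le\mathrm{work}_t+\mathrm{work}_{t+1}$. This gives $K\ge\lambda/2$. $\square$

A dispatcher that gives a shortest routing of each batch to the earliest vehicle keeps the spread at most $2LM$. It is therefore stable whenever $K>\lambda$. Up to rounding and a factor of two, $\lambda$ is thus the smallest fleet that any dispatcher could use in this model.

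## 4 Sufficient Fleet Sizes

In this section, we bound the work of an optimal plan. Section 4.1 gives a logarithmic bound, and Section 4.2 gives the main exchange argument. Section 4.3 combines them to prove stability, and Section 4.4 considers changes to the lower level.

### 4.1 Passenger Delays

Fix a nonempty set $B$ of passengers and write $W=W(B)$. The *delay* of $x$ in a plan is $r(x)=c(x)-|x|$. Optimal plans minimize total delay. Let $n(s)$ be the number of passengers with $r(x)>s$, so that $n(-\infty)=|B|$.

We use three facts. The first two follow directly from the triangle inequality.

**(F1)** Deleting passengers from a plan increases no other passenger's delay.

**(F2)** Delays are nondecreasing along each vehicle's route, starting from $v_k$. A route that ends with $x$ finishes at $r(x)+2|x|$, and each further passenger adds at most $2L$ to the finishing time. Thus, if $n_k(s)$ counts the passengers of vehicle $k$ with delay above $s$,
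$$f_k\le\max\{v_k,\ s+2L\}+2L\,n_k(s).\tag{2}$$

**(F3)** For $\ell>0$, any subset of $B$ can be split into $\lceil W/\ell\rceil$ groups, each of which can be served with delays at most $h+2\ell$ by one vehicle that is at the hub by time $h$.

To see (F3), concatenate the trips of a shortest routing into a closed walk of length $W$, and cut it into segments of length at most $\ell$. A vehicle drives to the first passenger $x$ of its segment and follows the walk, reloading at the hub when the walk does. Every passenger $y$ in the segment has $c(y)\le h+|x|+\ell$ and $|x|\le|y|+\ell$.

**Proposition 2** *In an optimal plan, $r(x)\le\min_kf_k$ for every passenger $x$. Under any selection policy, the spread never exceeds $2L$.*

**Proof.** If $r(x)>f_k$, moving $x$ to a new solo trip at the end of vehicle $k$'s route improves the plan, by (F1). This proves the first claim, and it implies that every used vehicle finishes by $\min_kf_k+2L$. If the initial spread is at most $2L$, the same holds for unused vehicles. The map $f\mapsto(f-T)^+$ does not increase differences, so the second claim follows by induction. $\square$

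**Proposition 3** *If the spread is at most $2L$, every optimal plan has work at most $8\psi(KL+W)$.*

**Proof.** Shift time so that $\max_kv_k=0$, and let $D=2L+2W/K$. For $s\ge0$, delete all passengers with delay above $s$. Every vehicle is then at the hub by $s+2L$. By (F3) with $\ell=W/K$, the fleet can serve the deleted passengers with delays at most $s+D$. Optimality gives
$$\sum_{x:\,r(x)>s}(r(x)-s)\le D\,n(s),$$
and hence $n(s+2D)\le n(s)/2$. For $j=\lceil\log_2q\rceil$, we obtain $2L\,n(2jD)\le W$ from (1). By (2) and $v_k\ge-2L$, the work is at most
$$K(2jD+4L)+W\le4(j+1)(KL+W)\le8\psi(KL+W).\qquad\square$$

### 4.2 Releasing a Vehicle

In a large fleet, delays decay much faster than Proposition 3 suggests. Among $u$ vehicles, one can hand its remaining passengers to the others cheaply, because both its number of passengers and its distance from the other routes are small. Each of these contributes a factor $1/u$. The released vehicle could then serve passengers who would otherwise be late, so an optimal plan has few of them.

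**Proposition 4** *Consider an optimal plan, a number $0<\eta\le L_0$, and a set $U$ of $u\ge4W/L_0$ vehicles. Let $-\infty\le s\le h<\infty$. Suppose that every vehicle in $U$ would be at the hub by time $h$ if all passengers with delay above $s$ were deleted. Then*
$$n(h+3\eta)\le\beta\,n(s),\qquad\text{where}\quad\beta=\frac{160\,\psi\,W^2}{\eta^2u^2}.$$

**Proof.** Let $A_k$ be the set of passengers of vehicle $k$ with delay above $s$. By (F2), they form a final segment of its route. Put $\mu=4n(s)/u$. Call $k\in U$ *light* if $|A_k|\le\mu$ and $k$ carries at most $4|B|/u$ passengers in total. Each condition fails for at most $u/4$ vehicles, so at least $u/2$ vehicles are light. By (1), we have $4|B|/u\le Q/2$. Any two light vehicles therefore carry at most $Q$ passengers together. Note also that $u\ge8$.

*Choosing the vehicle.* List the passengers in the sets $A_k$ of the light vehicles in nondecreasing order of delay. For each $x$ other than the first, let $p(x)$ be a nearest passenger earlier in the list, and let $g(x)=d(x,p(x))$.

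If the $j$th largest value of $g$ is $\gamma$, then the $j$ passengers with the largest values are pairwise at least $\gamma$ apart and at least $\gamma$ from the first passenger. They all lie on a closed walk of length $W$, so $\gamma\le W/j$. Also $\gamma\le2L$. Using (1),
$$\sum_xg(x)\le\int_0^{|B|}\min\{2L,\,W/y\}\,dy\le\psi W .$$
At least $u/2-1\ge u/4$ light vehicles do not carry the first passenger. One of them, say $a$, satisfies
$$G:=\sum_{x\in A_a}g(x)\le4\psi W/u .$$

*Handing over its passengers.* The edges from $x$ to $p(x)$, for $x\in A_a$, form trees of total length $G$. Each tree has a root $y$ that belongs to $A_k$ for some other light vehicle $k$, and $r(y)\le r(x)$ for every $x$ in that tree.

Delete $A_a$ from vehicle $a$. For each tree, load its passengers on the trip that carries its root $y$. After dropping $y$, that trip walks around the tree and then resumes its route. Capacity is respected because the vehicles involved are light.

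The added walks have total length at most $2G$. Each walk delays at most $\mu$ of its vehicle's original passengers, so these passengers lose at most $2G\mu$ in total. A transferred passenger $x$ with root $y$ is dropped by time $c(y)+2G$ and satisfies $|x|\ge|y|-G$. Its new delay is therefore at most $r(y)+3G\le r(x)+3G$. There are at most $\mu$ transferred passengers. Thus the increases in delay sum to at most
$$5G\mu\le80\,\psi\,W\,n(s)/u^2.\tag{3}$$

*Using the released vehicle.* Vehicle $a$ is now at the hub by time $h$. Apply (F3) with $\ell=\eta$ to the passengers whose original delay exceeds $h+3\eta$. There are at most $\lceil W/\eta\rceil\le2W/\eta$ groups. Move the largest group to vehicle $a$. Each of its members gains at least $\eta$ over the original plan, and by (F1) this move delays nobody else.

The total gain is at least $\eta^2n(h+3\eta)/(2W)$. Since the original plan is optimal, this gain cannot exceed (3). $\square$

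### 4.3 Work and Stability Analysis

We now apply Proposition 4 once for each round trip. For integers $m\ge1$, define
$$F_m=(q\,\psi^m)^{1/(2m+1)}.$$

**Proposition 5** *For every $m\ge1$ and $\varepsilon>0$, there is a constant $C$, depending only on $m$, $\varepsilon$ and $L/L_0$, such that if the spread is at most $2L$, every optimal plan satisfies*
$$\mathrm{work}\le(2m+\varepsilon)LK+C\,F_m\,W .$$

**Proof.** Let $u_m=\lceil4F_mW/L_0\rceil$, so that $u_m\le5F_mW/L_0$.

First suppose $K\ge u_m$. Put $\eta=\min\{L_0,\ \varepsilon L/(3m)\}$. Let $U$ consist of the $u_m$ earliest vehicles, and let $s_0$ be the latest availability time in $U$. Define
$$s_1=s_0+3\eta,\qquad s_{j+1}=s_j+2L+3\eta .$$
Proposition 4 with $s=-\infty$ and $h=s_0$ gives $n(s_1)\le\beta|B|$. By (F2), it also applies with $s=s_j$ and $h=s_j+2L$, which gives $n(s_{j+1})\le\beta n(s_j)$.

We have $\beta\le10\psi(L_0/\eta)^2/F_m^2$. Together with (1), this yields
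$$2L\,n(s_m)\le\beta^mqW\le(10L_0^2/\eta^2)^m\,F_mW .$$
Moreover, $s_m+2L\le s_0+(2m+\varepsilon)L$. Vehicles outside $U$ have $v_k\ge s_0$, and those in $U$ have $v_k\ge s_0-2L$. Summing (2) over the fleet gives
$$\mathrm{work}\le(2m+\varepsilon)LK+2Lu_m+2L\,n(s_m),$$
which has the required form.

Now suppose $K<u_m$, so that $LK=O(F_mW)$. Since powers of $q$ dominate powers of $\psi$, we have $\psi F_{m+1}=O(F_m)$. If $K\ge u_{m+1}$, the first case with $m+1$ in place of $m$ bounds the work by
$$(2m+2+\varepsilon)LK+O(F_{m+1}W)=O(F_mW).$$
If $K<u_{m+1}$, Proposition 3 bounds it by $O(\psi F_{m+1}W)=O(F_mW)$. $\square$

**Corollary 1** *Complete selection is stable whenever $K>Q\lambda$. If $J=\lceil T/2L\rceil\ge2$, it is also stable whenever $K>C\,F_{J-1}\,\lambda$, where $C$ depends only on $T/L$ and $L/L_0$. The policy that selects nothing in even periods and everything in odd periods satisfies the same statements with $J=\lceil T/L\rceil$.*

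**Proof.** By Proposition 2, the spread is at most $2L$. Every plan has work at most $2\sum_x|x|\le QW$, so Proposition 1 gives the first claim.

For the second, take $m=J-1$ and $\varepsilon=(T-2mL)/(2L)>0$. Proposition 5 bounds the work by $(T-\varepsilon L)K+CF_mW(B_t)$. The mean of this bound is below $KT$ once $K>CF_m\lambda T/(\varepsilon L)$.

The alternating policy is complete selection with period $2T$ and merged batches. Its load is at most $\lambda$, because $W$ is subadditive. $\square$

### 4.4 Modifying the Lower Level

The powers of $Q$ can be avoided by changing what the lower level is offered or what it minimizes. The second change below is the familiar device of pricing vehicle time.

**Corollary 2** *Select every request on arrival, and let $T$ be arbitrary.*

*(i) If the lower level may use only the earliest vehicle, the system is stable whenever $K>8\psi(1+L/(2L_0))\lambda$.*

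*(ii) If it may use all vehicles but minimizes $\sum_xc(x)+(|B|/\varepsilon)\,\mathrm{work}$, where $\varepsilon>0$, the system is stable whenever $K>(1+\varepsilon)\lambda$.*

**Proof.** For (i), Proposition 3 with one vehicle bounds the work by $8\psi(L+W)\le8\psi(1+L/(2L_0))W$. The spread is at most $2LM$.

For (ii), a shortest routing on the earliest vehicle has objective value at most $|B|(\min_kv_k+W+W/\varepsilon)$. Every plan has value at least $|B|(\min_kv_k+\mathrm{work}/\varepsilon)$. Hence $\mathrm{work}\le(1+\varepsilon)W$. The move in Proposition 2 adds at most $2L$ to the work, so the same argument bounds the spread by $2L(1+M/\varepsilon)$.

Proposition 1 applies in both cases. $\square$

## 5 Worst-Case Instances

In Section 5.1, we show that the exponents in Corollary 1 are best possible for complete selection. In Section 5.2, we give a bound for all selection policies.

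Both constructions use *clusters*. A cluster is a junction joined to the hub by a road of length $L-\delta/2$, with leaves attached by roads of length $\delta/2$. Every leaf is at distance $L$ from the hub, so we may take $L_0=L$. Leaves in the same cluster are $\delta$ apart, and leaves in different clusters are $2L$ apart.

### 5.1 Complete Selection

Let $J\ge1$, let $S\ge2$ be even, and put
$$\delta=L/S,\qquad\Lambda=20J^2S^2,\qquad w_j=\Lambda^{J-j}.$$
There are $J$ clusters with $S$ leaves each. Every batch has $w_j$ passengers for each leaf of cluster $j$. We assume $Q\ge Sw_1$. One trip per cluster then serves a batch, so $W<3JL$.

The weights make a small saving in one cluster worth more than any saving in the later ones. As a result, the whole fleet visits the clusters one after another.

**Proposition 6** *If $T\le2JL$ and $K\le S/2$, complete selection is unstable on this instance.*

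**Proof.** Suppose that $v_k\in\{\omega,\omega+\delta\}$ for all $k$. We show that every optimal plan sends each vehicle on one trip to each cluster, and that the finishing times again take at most two values, $\delta$ apart.

A *stop* is a visit to a leaf at which passengers alight. Let $X_j$ be the sum, over the leaves of cluster $j$, of the time of the first stop at that leaf. Then $\sum_xc(x)\ge\sum_jw_jX_j$, with equality exactly when all passengers for each leaf alight at the same time.

Since $L=S\delta$, vehicle $k$ makes its stops at distinct times from the list $v_k+L,\ v_k+L+\delta,\dots$. Call these times its *slots*. Thus $X_1\ge X_1^*$, where $X_1^*$ is the sum of the $S$ smallest slots in the fleet.

At most $2K\le S$ slots are at or before $\omega+L+\delta$. Any choice of the $S$ smallest slots therefore contains a nonempty initial segment of each vehicle's list. The ends of these segments differ by at most $\delta$. If $X_1=X_1^*$, every vehicle begins with a trip to cluster 1 that fills its segment, and it cannot stop in another cluster until $2L$ after the segment ends.

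The same argument now applies to cluster 2, with $v_k$ replaced by the end of the segment plus $L$. The multiset of these new times does not depend on how ties between slots were resolved. Continuing, we obtain numbers $X_1^*,\dots,X_J^*$ such that $X_j\ge X_j^*$ whenever $X_i=X_i^*$ for all $i<j$. Filling the segments gives a feasible plan of cost $\sum_jw_jX_j^*$, with all drop-offs by time $\omega+3JL$.

Consider any plan for which some $X_j$ differs from $X_j^*$, and take the first such $j$. Then $X_j\ge X_j^*+\delta$, while $X_i\ge X_i^*-3JLS$ for $i>j$. Its cost exceeds $\sum_iw_iX_i^*$ by at least
$$w_j\delta-3JLS\sum_{i>j}w_i\ \ge\ w_j\delta\,(1-6JS^2/\Lambda)\ >\ 0 .$$
Hence every optimal plan fills the segments, and it drops all passengers for each leaf at the same time. As $w_J=1$, it has no further stops. This proves the claim.

Every vehicle works for at least $2JL\ge T$, so the next state again has the assumed form. The total work in each period is $J(2LK+(S-K)\delta)>KT$. By induction from $v^0=0$, all availability times grow linearly. $\square$

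**Corollary 3** *Let $J=\lceil T/2L\rceil$. For every $Q$, there is a tree instance with $L_0=L$ and $\lambda<3\max\{1,L/T\}$ on which complete selection is unstable for all $K\le Q^{1/(2J-1)}/(10J)-1$.*

**Proof.** We may assume that this range contains a positive integer. Take the largest even $S$ with $S(20J^2S^2)^{J-1}\le Q$. Then $S\ge Q^{1/(2J-1)}/(5J)-2$, and Proposition 6 applies. Finally, $\lambda<3JL/T$, and $T>JL$ when $J\ge2$. $\square$

These instances have bounded load, so one might suspect that the loss is only additive. The next proposition rules this out.

**Proposition 7** *Replace each cluster $j$ by $\kappa$ copies, each with its own road to the hub, and call their leaves type $j$. Then $2\kappa JL/T\le\lambda<3\kappa JL/T$. If $T\le2JL$, complete selection is unstable with $K=\kappa S/2$ vehicles.*

**Proof.** Each cluster requires at least $2L$ of driving and can be served in less than $3L$. This gives the bounds on $\lambda$.

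Suppose that all vehicles are available at time 0, and let $\tau_j=L+(j-1)(2L+\delta)$. Call a route *regular* if, for each $j$, its stops $2j-1$ and $2j$ are of type $j$ and occur at times $\tau_j$ and $\tau_j+\delta$. Give a passenger of type $j$ the reward $\tau_j+3\delta/2-c(x)$. Optimal plans are exactly those that maximize total reward. The fleet can serve the batch on regular routes, each earning $R=2\delta\sum_jw_j$. No regular route earns more, and any additional stop lowers its reward.

Consider a route that first fails to be regular at type $j$. Each type $i<j$ contributes at most $2w_i\delta$. A type-$j$ stop cannot precede $\tau_j$, and it has positive reward only at $\tau_j$ or $\tau_j+\delta$. At most one of these two stops occurs, so type $j$ contributes at most $3w_j\delta/2$.

Later types have positive reward only before time $3JL$. There are at most $3JS$ stops before then, and each earns at most $3JLw_j/\Lambda$ from those types. Their total is at most $9w_j\delta/20$. The route therefore earns less than $R$.

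It follows that every route of an optimal plan is regular and has no additional stops. All vehicles finish together at time $J(2L+\delta)>T$, and the argument repeats in every period. $\square$

### 5.2 Arbitrary Selection Policies

The *detour* of a passenger is his or her riding time minus the direct travel time. Let $D_t$ be the largest detour in the plan of period $t$, with $D_t=0$ if nothing is selected. The following results hold even for selection policies that know all future batches.

**Proposition 8** *Under every stable selection policy,*
$$\limsup_N\frac1N\sum_{t<N}\mathbf E[D_t]\le T .$$

**Proof.** The detour of $x$ equals $r(x)$ minus the departure time of its trip, and no trip departs before $\min_kv_k^t$. By Proposition 2,
$$D_t\le\min_kf_k-\min_kv_k^t\le T+\min_kv_k^{t+1}-\min_kv_k^t .$$
Summing gives $\sum_{t<N}D_t\le NT+\min_kv_k^N$. Take expectations and use stability. $\square$

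Thus the length of the period acts as a limit on detours. When trips are long compared with the period, this limit can prevent nearly all sharing.

**Corollary 4** *Suppose $\theta=\sqrt{QT/L}<1$. For every $\varepsilon>0$, there is a tree instance with $L_0=L$ on which every stable selection policy needs*
$$K\ge\frac{1-\theta-\varepsilon}{1+\theta}\,Q\lambda .$$

**Proof.** Use one cluster with $H\ge3Q/\varepsilon$ leaves and $\delta=2\theta L/Q$. Each batch consists of $Q$ independent, uniformly chosen leaves. One trip serves a batch, so $\lambda T\le2L+Q\delta=2L(1+\theta)$.

Call a request *isolated* if no other request in its own batch or an adjacent batch has the same leaf. Each request is isolated with probability at least $1-\varepsilon$. Let $I_t\le2Q$ be the number of isolated requests selected in period $t$.

If $D_t<\delta$, every trip visits a single leaf, so every isolated request rides alone. If $D_t\ge\delta$, then $I_t-2QD_t/\delta\le0$. In both cases,
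$$\mathrm{work}_t\ge2L\,(I_t-2QD_t/\delta).$$
Averaging and applying Propositions 1 and 8, we obtain
$$KT\ge2LQ\,(1-\varepsilon-2T/\delta)=2LQ\,(1-\varepsilon-\theta).$$
The bound on $\lambda T$ completes the proof. $\square$

Any fleet larger than $Q\lambda$ suffices, by Corollary 1. For fixed $Q$, the worst-case ratio of the best selection policy therefore tends to exactly $Q$ as $T/L\to0$.

## 6 Conclusions

We determined the worst-case fleet requirement of complete selection for fixed $T/L$ and $L/L_0$, up to a factor of order at most $\sqrt{\log Q}$. The requirement changes sharply whenever one more round trip fits into a period. The exponent has a simple interpretation. When the fleet is $\rho$ times larger than necessary, its first round carries on the order of $Q/\rho$ passengers per vehicle, and each further round carries about $\rho^2$ times fewer. Keeping the fleet busy for $J$ rounds thus requires $Q$ to be of order at least $\rho^{2J-1}$, apart from logarithms.

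The exponents for $J\ge2$ describe large capacities, whereas the motivating example and Corollary 4 apply to ordinary taxis. With the five-minute period and 45 km/h speed used by Agussurja et al. (2018), we have $J=1$ once the farthest destination is about 1.9 km away by road. Our bounds are worst-case statements and do not show that their particular instances are unstable.

Three questions remain open. We do not know whether the logarithmic factor is necessary, or whether the lower bounds for $J\ge2$ can be attained in the Euclidean plane. We also have not determined the ratio of the best selection policy for fixed $T/L$. Corollary 1 bounds it from above, but a policy that deliberately staggers the vehicles' return times might do much better.
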